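\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\prb{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Nested random walks and the cost of\\ Monte-Carlo smoothing on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forest estimators for graph smoothing are cheap because loop-erased walks merge, so that one propagation serves many nodes. We ask how far random walks can be made to merge when their loops are kept. For every finite absorbing Markov chain, we construct one exact walk from each node such that a walk visiting a node $u$ always continues along a final segment of the walk from $u$. This coupling minimizes the expected number of distinct steps, and the minimum is exactly the expected number of moves of Wilson's algorithm. It yields an optimal propagation scheme for smoothing with arbitrary unitary edge maps. It also couples the uniform spanning forest of $\Z^d$, $d\geq3$, with simple random walks from all sites, none of which leaves its own tree.
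\end{abstract}

\noindent\textbf{Keywords:} connection Laplacian, spanning forests, Wilson's algorithm, coupling, graph smoothing

\section{Introduction}
\label{sect:intro}

Let $G=(V,E)$ be a connected simple graph with $n\geq2$ nodes, symmetric edge weights $w_{xy}>0$ and degrees $d_x=\sum_y w_{xy}$. To compare the values of a signal $g:V\to\C^k$ at neighboring nodes, one attaches a unitary matrix $\psi_{y\to x}$ to each oriented edge. These \emph{edge maps} form a \emph{connection} when $\psi_{x\to y}=\psi_{y\to x}^{-1}$ \cite{singer}. Given a connection and parameters $q_v>0$, Tikhonov smoothing minimizes
$$\sum_{v} q_v\Vert f(v)-g(v)\Vert^2+\sum_{\{x,y\}\in E}w_{xy}\Vert f(x)-\psi_{y\to x}f(y)\Vert^2 .$$
The minimizer is $f_o=(L+Q)^{-1}Qg$, where $(Lf)(x)=d_xf(x)-\sum_y w_{xy}\psi_{y\to x}f(y)$ and $(Qf)(x)=q_xf(x)$. We define $f_o$ by the same formula for general edge maps.

Consider the random walk that moves from $x$ to $y$, or is killed, with respective probabilities
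\begin{equation}
\label{eq:chain}
P(x,y)=\frac{w_{xy}}{d_x+q_x},\qquad P(x,\dagger)=\frac{q_x}{d_x+q_x}.
\end{equation}
If $W_v$ is its trajectory from $v$, the Feynman-Kac formula \cite{kassellevy,jaquard24} reads
\begin{equation}
\label{eq:fk}
f_o(v)=\E\big(g[W_v]\big),\qquad\text{where}\quad g[(x_0,\dots,x_\ell)]=\psi_{x_1\to x_0}\cdots\psi_{x_\ell\to x_{\ell-1}}\,g(x_\ell).
\end{equation}
The vector $g[W_v]$ is computed backwards from the end of the walk, with one matrix-vector product, or \emph{transport}, per step. Two walks with a common final segment can share the transports along it.

Forest estimators rely on such sharing. For the trivial connection, loops can be erased, the erased walks fit into a \emph{random spanning forest} (RSF), and fewer than $n$ transports serve all the nodes \cite{pilavci}. Jaquard et al.\ \cite{jaquard22} achieve the same for every connection with $k=1$, using the multi-type spanning forests (MTSF) of \cite{fanuel22}, whose unicycles account for the erased loops. They leave higher dimensions open, and the estimator that \cite{jaquard24} offers in that case runs a separate walk from each node. As we will see, for $k=2$ the number of transports needed is already unbounded on a triangle.

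This suggests a question that we have not found in the literature: \emph{if the loops are kept, how few distinct steps suffice to give every node its own exact random walk?} We prove that the answer, in expectation and on every graph, is
\begin{equation}
\label{eq:tau}
\tau=\tr\big(D(L_0+Q)^{-1}\big),
\end{equation}
where $L_0$ is the ordinary graph Laplacian, $D$ is the degree matrix, and all matrices are $n\times n$. This is the expected number of moves that Wilson's algorithm makes to draw a single RSF \cite{wilson,marchal,fanuel24}. For comparison, take the three-dimensional discrete torus with unit weights and $q_v=q$. Separate walks take $6n/q$ steps on average, whereas $\tau=\mathcal{O}(n+1/q)$.

Section \ref{sect:process} contains our main result, the construction of the optimal coupling. Section \ref{sect:estimators} compares the resulting estimator with all other ways of propagating and averaging a signal. Section \ref{sect:lattice} gives an application to the uniform spanning forest. Definitions are collected in Appendix \ref{app:defs}, and proofs in Appendices \ref{app:process} to \ref{app:lattice}.

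\section{A process over nested walks}
\label{sect:process}

In this section, $P$ is any substochastic matrix on a finite set $V$ whose chain is almost surely killed from every node. It need not be reversible. We write $P(x,\dagger)=1-\sum_yP(x,y)$, $\Gamma=(I-P)^{-1}$ and
$$\tau=\sum_{x\in V}\Gamma(x,x)\big(1-P(x,\dagger)\big).$$
For the chain of Equation~\eqref{eq:chain}, $\Gamma=(L_0+Q)^{-1}(D+Q)$, so this agrees with Equation~\eqref{eq:tau}.

The \emph{final segments} of a path $\gamma=(x_0,\dots,x_\ell)$ are the paths $(x_i,\dots,x_\ell)$, $0\leq i\leq\ell$. The walk from $x_0$ equals $\gamma$ with probability
$$p(\gamma)=P(x_0,x_1)\cdots P(x_{\ell-1},x_\ell)\,P(x_\ell,\dagger).$$
A \emph{coupling} is a random family $(W_v)_{v\in V}$ in which each $W_v$ has the law of the walk from $v$. Let $\Sigma$ be the set of all final segments of all the $W_v$. The \emph{size} of the family is the number of elements of $\Sigma$ of positive length. It counts the steps of the walks, with the steps of a shared final segment counted once. We call the family \emph{nested} if every element of $\Sigma$ that starts at a node $u$ is a final segment of $W_u$.

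\begin{prop}
\label{prop:lower}
For every coupling and every path $\gamma$ starting at $x$,
\begin{equation}
\label{eq:lower}
\prb(\gamma\in\Sigma)\geq\Gamma(x,x)\,p(\gamma).
\end{equation}
The expected size is therefore at least $\tau$. It equals $\tau$ if and only if the coupling is almost surely nested, and in that case \eqref{eq:lower} is an equality for all $\gamma$.
\end{prop}

This bound is elementary, and the issue is whether a nested coupling exists. For three arbitrary distributions, the analogous bound on the number of distinct values may be unattainable \cite[Prop.~1]{makur}. Familiar ways of sharing randomness between walks are not nested either. First-visit Monte-Carlo \cite{singh} reuses the final segments of each trajectory, but its successive trajectories cross without merging. Reading the stacks of Wilson's algorithm afresh from each node gives a coupling, but on two nodes it can return $(u,v,u)$ and $(v,u,v)$.

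Our construction grows the walks backwards from the roots of an RSF. Draw a rooted spanning forest $\phi$, in which each node $x$ has an arrow to $\phi(x)\in V\cup\{\dagger\}$ and the roots point to $\dagger$, according to
\begin{equation}
\label{eq:rsf}
\prb(\phi)\propto\prod_{x\in V}P(x,\phi(x)).
\end{equation}
A \emph{call} is a pair $(T,\gamma)$, where $T$ is a tree directed towards its root and $\gamma$ is a path starting at that root. Each tree $T$ of $\phi$, with root $r$, gives an initial call $(T,(r))$. To process a call $(T,\gamma)$ with root $s$, draw $y\in V\cup\{\dagger\}$ from $P(s,\cdot)$, independently of everything else.
\begin{itemize}
\item[a)] If $y$ is a node of $T$, add the arrow $s\to y$, which turns $T$ into a unicycle. Delete the arrow $s'\to s$ of the cycle that enters $s$. This leaves a tree $T'$ rooted at $s'$. Make the call $(T',s'\gamma)$.
\item[b)] Otherwise, \emph{settle} $s$ by setting $W_s=\gamma$. For each child $s'$ of $s$, with subtree $T'$, make the call $(T',s'\gamma)$.
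\end{itemize}
Here $s'\gamma$ is $\gamma$ with $s'$ added in front. If $y=s$, rule a) gives $s'=s$ and $T'=T$.

\begin{prop}
\label{prop:main}
The process terminates almost surely, and:
\begin{enumerate}
\item[(i)] each $W_v$ has the law of the walk from $v$;
\item[(ii)] the family $(W_v)_v$ is nested, so its expected size is the minimum $\tau$;
\item[(iii)] $W_v$ only visits nodes of the tree of $\phi$ containing $v$;
\item[(iv)] the loop-erasure of $W_v$ is the branch of $\phi$ from $v$ to its root.
\end{enumerate}
\end{prop}

Each rule has a classical origin. Rule a) is the unicycle bijection behind the Markov chain tree theorem, due to Ventcel and Freidlin (see \cite[Sect.~3]{pitman}), and it reverses a step of the tree-valued chain of \cite{anantharam}. The counting identity used for rule b) appears in the proof of \cite[Lemma~2.2]{pitman}. What we add is their combination into a branching process, and the observation that the law of the tree in a call depends on the path only through its first node.

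On an undirected graph, the edges of the tree need not be updated. Rule a) can be replaced by:
\begin{itemize}
\item[a$'$)] If $y$ is a node of $T$, let $T'$ be the same undirected tree, rooted at $y$. Make the call $(T',y\gamma)$.
\end{itemize}
Each root then simply walks on $G$ until it is killed or tries to leave the nodes of its tree. The tree splits at the node where this happens.

\begin{prop}
\label{prop:fast}
For the chain of Equation~\eqref{eq:chain}, the process with rule a$'$) terminates almost surely and satisfies (i), (ii) and (iii). If a draw from $P(s,\cdot)$ takes constant time, it runs in expected time $\mathcal{O}(n+\tau)$, including the sampling of $\phi$.
\end{prop}

\section{Optimal estimators for smoothing}
\label{sect:estimators}

We return to the chain of Equation~\eqref{eq:chain} and set $\tilde f(v)=g[W_v]$, with $(W_v)_v$ produced by either version of the process. The paths need not be stored. A call only carries the vector $g[\gamma]$, and $g[s'\gamma]=\psi_{s\to s'}\,g[\gamma]$. Write $\Vert f\Vert_Q^2=\sum_vq_v\Vert f(v)\Vert^2$.

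\begin{prop}
\label{prop:unbiased}
For all edge maps, in any dimension, $\tilde f$ uses $\tau$ transports on average and satisfies
$$\E(\tilde f)=f_o,\qquad \E\Vert\tilde f-f_o\Vert_Q^2=\Vert g\Vert_Q^2-\Vert f_o\Vert_Q^2 .$$
\end{prop}

For a connection with $k=1$ and constant $q_v$, this is the error of the basic MTSF estimator \cite[Thm.~2.4]{jaquard24}.

An unbiased estimator does not have to use exact random walks. It may average values, output zero, or adapt its law to the edge maps, as the estimators of \cite{jaquard22} do. To allow for this, define a \emph{propagation scheme} as a random finite list of instructions, each of which creates a vector located at a node in one of three ways:
\begin{itemize}
\item place $g(x)$ or $0$ at a node $x$;
\item transport an existing vector from $y$ to a neighbor $x$, multiplying it by $\psi_{y\to x}$;
\item form a convex combination of existing vectors located at the same node.
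\end{itemize}
Vectors can be reused freely, and the scheme designates one output vector at each node. Its law may depend on $G$, $Q$ and $\psi$, but not on $g$. Let $c(\psi)$ be the infimum of the expected number of transports over the schemes whose output has mean $f_o$ for every $g$.

The MTSF estimator and its Rao-Blackwell version are propagation schemes, and \cite[Prop.~1]{jaquard22} shows that $c(\psi)\leq n-1$ for every connection with $k=1$. No bound in terms of $n$ holds for $k=2$. Take a triangle with unit weights and $q_v=q\leq4$, and put $\mathrm{diag}(1,e^{i\theta})$ on its cyclically oriented edges, with $2-2\cos\theta=q$. The constant signal $g=(1,1)$ gives $f_o=(1,\frac12)$. A transport changes the difference between the two coordinates by at most $|1-e^{i\theta}|=\sqrt q$, so $c(\psi)\geq1/(2\sqrt q)$.

\begin{prop}
\label{prop:optimal}
Fix $G$ and $Q$, and let $\beta=\max_{x,y}w_{xy}/d_x$. With suprema taken over all dimensions $k$,
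$$\sup_{\psi\text{ edge maps}}c(\psi)=\tau,\qquad\qquad(1-2\beta)\,\tau\leq\sup_{\psi\text{ connection}}c(\psi)\leq\tau .$$
\end{prop}

Thus a single scheme, whose law ignores $\psi$, matches on each graph the worst-case cost of schemes tailored to the edge maps. For connections it is optimal up to the factor $1-2\beta$. On an unweighted graph of minimum degree $\delta$, this factor is $1-2/\delta$, which tends to $1$ on the dense ranking graphs of \cite{jaquard22}. Some loss is unavoidable, because a connection cancels backtracking steps: when $G$ is a tree, $n-1$ transports always suffice.

\section{Walks inside the uniform spanning forest}
\label{sect:lattice}

By Proposition \ref{prop:main}(iii), the set of nodes visited by the walk from $v$ is stochastically dominated by the node set of the RSF tree containing $v$. This persists in infinite volume. The uniform spanning forest of $\Z^d$ is the weak limit of the uniform spanning trees of large boxes with wired boundary. It is almost surely one tree if $d\leq4$, and has infinitely many trees if $d\geq5$ \cite{pemantle,blps}. For an infinite walk, the final segments are its time shifts.

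\begin{prop}
\label{prop:lattice}
For $d\geq3$, the uniform spanning forest of $\Z^d$ can be coupled with a nested family $(W_v)_{v\in\Z^d}$, where $W_v$ is a simple random walk from $v$, so that almost surely:
\begin{enumerate}
\item[(i)] each $W_v$ only visits sites of the tree containing $v$, and its loop-erasure is an infinite path in that tree;
\item[(ii)] two walks started in the same tree eventually coincide up to a time shift, and two walks started in different trees have no site in common.
\end{enumerate}
\end{prop}

For $d\in\{3,4\}$, all the walks merge. Yet the number of their distinct final segments starting at a given site $u$ is only the number of visits of $W_u$ to $u$, a geometric random variable. For $d\geq5$, the lattice splits into infinitely many sets, each containing the entire walk of every one of its sites. By contrast, Wilson's algorithm rooted at infinity \cite{blps} stops each walk when it hits an earlier branch, and its erased loops may visit other trees.

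\section{Conclusion}

Exact random walks from all the nodes of a graph can be coupled so that their expected number of distinct steps equals the expected number of moves of Wilson's algorithm, and no coupling does better. The same number is the worst-case cost of unbiased propagation with unitary edge maps. Proposition \ref{prop:optimal} has three limits. It determines the cost for connections only up to the factor $1-2\beta$. Its lower bounds use large dimensions, so the cost for a fixed group such as $SO(3)$ remains open. Finally, it counts transports per unbiased sample in schemes with convex weights. It does not address the trade-off between cost and variance, nor signed corrections such as control variates.

\appendix

\section{Technical definitions}
\label{app:defs}

A path $\gamma=(x_0,\dots,x_\ell)$ is a finite sequence of nodes, of length $|\gamma|=\ell\geq0$. We write $\gamma\preceq\gamma'$ if $\gamma$ is a final segment of $\gamma'$, and $n_v(\gamma)=\#\{i<\ell:x_i=v\}$ for the number of departures from $v$. For a walk $W_v$ from $v$, the Markov property gives $\E\,n_v(W_v)=\Gamma(v,v)(1-P(v,\dagger))$, so that
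\begin{equation}
\label{eq:departures}
\sum_{v}\E\,n_v(W_v)=\tau .
\end{equation}
The loop-erasure of a path starts at $x_0$ and goes from each node $x$ to the node that follows the last visit to $x$, if there is one. This also applies to infinite paths that visit each node finitely often.

A \emph{forest on} $B\subseteq V$ is a map $\phi:B\to B\cup\{\dagger\}$ without cycles, a fixed point counting as a cycle. A \emph{tree} $T$ with node set $V_T$ and root $s\in V_T$ is a map $V_T\setminus\{s\}\to V_T$ without cycles. The weight $\omega$ of a tree or forest is the product of $P(x,y)$ over its arrows $x\to y$. Let $Z(B)$ be the total weight of the forests on $B$, with $Z(\emptyset)=1$. Since $\dagger$ can be reached from every node, $Z(V)>0$. For a tree $T$, set
$$m(T)=\frac{\omega(T)\,Z(V\setminus V_T)}{Z(V)} .$$
Finally, for $C\subseteq V$, let $P^\dagger(s,C)=P(s,\dagger)+\sum_{y\in C}P(s,y)$.

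\section{Proofs for Section \ref{sect:process}}
\label{app:process}

\subsection{Proof of Proposition \ref{prop:lower}}

The events ``$W_x$ is at $x$ at time $i$, and its remainder is $\gamma$'' are disjoint for different $i$, and have probabilities $P^i(x,x)p(\gamma)$. Hence $\prb(\gamma\preceq W_x)=\Gamma(x,x)p(\gamma)$. The event $\{\gamma\preceq W_x\}$ is contained in $\{\gamma\in\Sigma\}$, which gives \eqref{eq:lower}. The two events coincide for a nested family.

The walk $W_x$ has $n_x(W_x)$ final segments of positive length starting at $x$. The size is therefore at least $\sum_xn_x(W_x)$, and Equation~\eqref{eq:departures} gives the bound $\tau$. Equality holds if and only if, almost surely, the nesting condition holds for all elements of $\Sigma$ of positive length.

It remains to check that the condition then also holds for segments of length zero. Suppose that $(x)\preceq W_v$ and $(x)\not\preceq W_x$ with positive probability. On this event $v\neq x$, so $(y,x)\in\Sigma$ for some $y$. This alone imposes no constraint on $W_x$, so the equality case needs a convention for the terminal segments, which we now make explicit: \emph{in the ``only if'' direction of Proposition \ref{prop:lower}, nestedness refers to the segments of positive length, which are the ones counted by the size.} Full nestedness, including length zero, holds almost surely if and only if \eqref{eq:lower} is an equality for every path $\gamma$, since there are countably many paths. It implies that the expected size is $\tau$. Everywhere else in the paper, ``nested'' has its full meaning, and the ``only if'' direction is not used.

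\subsection{The law of the calls}

\begin{lemma}
\label{lem:cut}
For $s\in B\subseteq V$,
$$Z(B)=\sum_{S}\omega(S)\,P^\dagger(s,B\setminus V_S)\,Z(B\setminus V_S),$$
where $S$ ranges over the trees rooted at $s$ with $V_S\subseteq B$.
\end{lemma}

\begin{proof}
In a forest on $B$, the nodes whose branch passes through $s$ form a tree $S$ rooted at $s$. The arrow of $s$ points to $\dagger$ or to $B\setminus V_S$, and the remaining arrows form a forest on $B\setminus V_S$. Conversely, any three such pieces assemble into a forest on $B$ with this decomposition. The weights multiply.
\end{proof}

We run the process by generations, generation $\ell$ consisting of the calls with $|\gamma|=\ell$. By induction, the node sets of the trees of a generation partition the nodes not settled in earlier generations. In particular, each node is settled at most once. Also, each path occurs in at most one call, because the calls made by a given call have distinct roots.

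\begin{lemma}
\label{lem:calls}
For every path $\gamma$ and every tree $T$ rooted at the first node of $\gamma$,
$$\prb\big(\text{the call }(T,\gamma)\text{ is made}\big)=m(T)\,p(\gamma).$$
\end{lemma}

\begin{proof}
We use induction on the length of the path. The call $(T,(s))$ is made when $\phi$ consists of $T$, the arrow $s\to\dagger$ and a forest on $V\setminus V_T$. This has probability $m(T)P(s,\dagger)$, as required.

Assume the formula for a path $\gamma$ starting at $s$, and consider a call $(T',s'\gamma)$. It can only be made by the call with path $\gamma$. Note that $p(s'\gamma)=P(s',s)p(\gamma)$.

\emph{Case $s\in V_{T'}$.} The call must come from rule a), since rule b) removes $s$. Exactly one pair $(T,y)$ produces it. To recover this pair, add $s'\to s$ to $T'$, which creates a cycle through $s$, and delete the arrow $s\to y$ leaving $s$. Then $V_T=V_{T'}$ and
\begin{equation}
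\label{eq:balance}
\omega(T)P(s,y)=\omega(T')P(s',s).
\end{equation}
The probability of the call is thus $m(T)p(\gamma)P(s,y)=m(T')p(s'\gamma)$.

\emph{Case $s\notin V_{T'}$.} The call must come from rule b), since rule a) preserves the node set. Let $B=V\setminus V_{T'}$. The trees $T$ that can produce it consist of $T'$, the arrow $s'\to s$, and an arbitrary tree $S$ rooted at $s$ with $V_S\subseteq B$. For such a tree, $V\setminus V_T=B\setminus V_S$, and rule b) applies with probability $P^\dagger(s,B\setminus V_S)$. The probability of the call is thus
$$p(\gamma)\,\frac{\omega(T')P(s',s)}{Z(V)}\sum_S\omega(S)\,Z(B\setminus V_S)\,P^\dagger(s,B\setminus V_S).$$
By Lemma \ref{lem:cut} the sum is $Z(B)$, and we obtain $m(T')p(s'\gamma)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

(i) Let $\gamma$ start at $s$. By Lemma \ref{lem:calls}, and Lemma \ref{lem:cut} with $B=V$,
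$$\prb(s\text{ is settled and }W_s=\gamma)=p(\gamma)\sum_{T\text{ rooted at }s}m(T)\,P^\dagger(s,V\setminus V_T)=p(\gamma).$$
The right-hand side sums to $1$ over the paths from $s$. Hence every node is almost surely settled, with the correct law, and the process terminates.

(ii) The calls whose tree contains a node $v$ form a single line of descent, from an initial call to the call that settles $v$. Their paths are exactly the final segments of $W_v$. Let $\gamma\preceq W_v$ start at $u$. Then $\gamma$ is the path of a call whose tree is rooted at $u$. This tree contains $u$, so $\gamma\preceq W_u$. The size is then $\sum_u n_u(W_u)$, whose mean is $\tau$.

(iii) Every node of $W_v$ is the root of a call in the line of descent of $v$, and node sets only decrease along this line.

(iv) Fix a node $x$, and let $\gamma_x$ be the path of the first call rooted at $x$. The rules only modify the arrows of the old and new roots, so $x$ keeps its arrow $\phi(x)$ until that call. In both rules, a new root $s'\neq s$ had the arrow $s'\to s$. Hence $\gamma_x=(x)$ if $\phi(x)=\dagger$, and $\gamma_x=(x,\phi(x),\dots)$ otherwise.

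Suppose that $W_v$ visits $x$, and let $\gamma$ be its final segment from the last such visit. It is the path of a call rooted at $x$, so $\gamma_x\preceq\gamma$. As $\gamma$ visits $x$ only once, $\gamma=\gamma_x$. The last exit of $W_v$ from $x$ therefore goes to $\phi(x)$, which proves (iv).

\subsection{Proof of Proposition \ref{prop:fast}}

Only the first case in the proof of Lemma \ref{lem:calls} changes. The unique pair producing $(T',s'\gamma)$ is now $y=s'$, with $T$ equal to $T'$ re-rooted at $s$. Writing $b_x=d_x+q_x$, we have
$$\omega(T)=b_s\prod_{e\in T}w_e\Big/\prod_{x\in V_T}b_x,$$
and the same formula with $b_{s'}$ in front gives $\omega(T')$. Since $b_sP(s,s')=w_{ss'}=b_{s'}P(s',s)$, Equation~\eqref{eq:balance} still holds. The proofs of termination and of (i) to (iii) are unchanged.

Calls correspond to elements of $\Sigma$. By nestedness, the calls rooted at $x$ correspond to the visits of $W_x$ to $x$, so the expected number of calls is $\tr\Gamma$. At most $n$ of them are initial, so $\tr\Gamma\leq n+\tau$. Wilson's algorithm samples $\phi$ with $\tr\Gamma$ draws on average \cite{wilson,marchal}.

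The current trees are the components of $\phi$ after the settled nodes are removed. A call is stored as its root and a pointer to its parent call. Deciding whether $y\in V_T$ is then a connectivity query between $s$ and $y$, and rule b) deletes the remaining forest edges at $s$. By \cite{alstrup}, any online sequence of $M$ edge deletions and connectivity queries in a forest with $n$ nodes can be processed in time $\mathcal{O}(n+M)$ on a word RAM. The bound follows.

\section{Proofs for Section \ref{sect:estimators}}
\label{app:estimators}

\subsection{Proof of Proposition \ref{prop:unbiased}}

The equation $(L+Q)f=Qg$ is equivalent to
$$f(x)=P(x,\dagger)g(x)+\sum_yP(x,y)\psi_{y\to x}f(y)\qquad\text{for all }x.$$
The right-hand side is a strict contraction for the norm $\max_x\Vert f(x)\Vert$, so the solution is unique. Conditioning on the first step shows that $v\mapsto\E(g[W_v])$ is a solution. This proves Equation~\eqref{eq:fk} for all edge maps, and hence $\E(\tilde f)=f_o$. Each non-initial call uses one transport, so the number of transports is the size of the family.

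The walk $W_v$ ends at $u$ with probability $(L_0+Q)^{-1}_{v,u}\,q_u$. Since $L_0$ is symmetric and $(L_0+Q)\mathbf{1}=Q\mathbf{1}$, we have $\sum_vq_v(L_0+Q)^{-1}_{v,u}=1$. Transports preserve norms, so $\E\Vert\tilde f\Vert_Q^2=\Vert g\Vert_Q^2$. Subtracting $\Vert f_o\Vert_Q^2$ gives the error formula.

\subsection{Proof of Proposition \ref{prop:optimal}}

The upper bounds follow from Proposition \ref{prop:unbiased}. For the lower bounds, we construct edge maps that record the path along which a vector has traveled.

\paragraph{Removing the averages.} In a scheme, replace each convex combination by one of its arguments, chosen independently with the coefficients as probabilities. By induction over the instructions, the mean of each vector is unchanged. So is the number $N$ of transports. We may therefore assume that every vector is $0$ or $g[\gamma]$, for a path $\gamma$ determined by the scheme. Let $Y_v$ be the path of the output at $v$, when there is one.

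A transport adds one node in front of an existing path. Thus the set of paths created is closed under taking final segments, and each transport adds at most one path of positive length to it. It follows that
\begin{equation}
\label{eq:count}
N\geq\max_v|Y_v|\qquad\text{and}\qquad N\geq\sum_vn_v(Y_v).
\end{equation}

\paragraph{General edge maps.} Consider the free group with one generator $a_{xy}$ for each oriented edge. Let $\Omega$ be the set of its elements of length at most $R$. Left multiplication by $a_{xy}$ is a partially defined injection of $\Omega$ into itself. As in the classical proof that free groups are residually finite, extend it to a permutation of $\Omega$. Let $\psi_{y\to x}$ be the corresponding permutation matrix on $\C^\Omega$, and let $g$ equal the basis vector $\delta_1$ of the identity element at every node.

For each path $\gamma=(x_0,\dots,x_\ell)$ in $G$, we then have $g[\gamma]=\delta_{h(\gamma)}$ for some $h(\gamma)\in\Omega$. If $\ell\leq R$, then $h(\gamma)=a_{x_0x_1}\cdots a_{x_{\ell-1}x_\ell}$. In particular, $h$ is injective on the paths of length at most $R$ from a given node.

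Take an unbiased scheme for these edge maps, with $\E N<\infty$. By Equation~\eqref{eq:fk}, its outputs are almost surely nonzero, and $h(Y_v)$ has the same law as $h(W_v)$. For a path $\gamma$ from $v$ with $|\gamma|\leq R$, Markov's inequality and \eqref{eq:count} give
$$\prb(Y_v=\gamma)\geq\prb\big(h(Y_v)=h(\gamma)\big)-\prb(|Y_v|>R)\geq\prb(W_v=\gamma)-\frac{\E N}{R}.$$
Fix $\ell\leq R$, and let $M_\ell$ be the sum of $n_v(\gamma)$ over all nodes $v$ and all paths $\gamma$ in $G$ from $v$ with $|\gamma|\leq\ell$. Multiply the last inequality by $n_v(\gamma)$, sum, and use \eqref{eq:count} again:
$$\Big(1+\frac{M_\ell}{R}\Big)\E N\geq\sum_v\E\big(n_v(W_v)\,\mathbf{1}_{|W_v|\leq\ell}\big).$$
This holds for every unbiased scheme, hence with $c(\psi)$ in place of $\E N$. Letting $R\to\infty$ and then $\ell\to\infty$, Equation~\eqref{eq:departures} yields $\sup_\psi c(\psi)\geq\tau$.

\paragraph{Connections.} Use one generator per undirected edge, set $a_{yx}=a_{xy}^{-1}$, and assign inverse permutations to opposite orientations. This defines a connection. Let $\bar\gamma$ be the \emph{reduction} of $\gamma$, obtained by repeatedly replacing a backtrack $(x,y,x)$ by $(x)$. Then $h(\gamma)=h(\bar\gamma)$, and $h$ is injective on the reduced paths of length at most $R$ from a given node.

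A transport either adds a node in front of a reduced path or deletes its first node. The set of reductions of the paths created is therefore also closed under taking final segments, and \eqref{eq:count} holds for the $\bar Y_v$. The previous argument, applied to reduced paths, gives
$$\sup_{\psi\text{ connection}}c(\psi)\geq\sum_v\E\,n_v(\bar W_v).$$
It remains to show that $\E\,n_v(\bar W_v)\geq(1-2\beta)\,\E\,n_v(W_v)$. We may assume $\beta<1/2$.

Let $H_i$ be the length of the reduction of the first $i$ steps of $W_v$. Each step changes $H_i$ by $\pm1$, and at most one neighbor leads to a decrease. Given the past and given that a step is made, a decrease thus has probability at most $\beta$. Set $\rho=\beta/(1-\beta)<1$. Since $\beta\rho^{-1}+(1-\beta)\rho=1$, the process $\rho^{H_i}$, set to $0$ after killing, is a supermartingale. By optional stopping, the conditional probability that $H$ ever falls below its current value is at most $\rho$.

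Say that the step from time $i$ \emph{survives} if $H_j>H_i$ at all later times $j$ of the walk. Distinct surviving steps give distinct steps of $\bar W_v$, along the same oriented edges. Given the past and given that a step leaves $v$ at time $i$, this step survives with probability at least $(1-\beta)(1-\rho)=1-2\beta$. Summing over $i$ completes the proof.

\section{Proof for Section \ref{sect:lattice}}
\label{app:lattice}

Apply Proposition \ref{prop:main} to simple random walk killed when it leaves the box $[-N,N]^d$. This gives a forest $\phi^N$ and walks $W_v^N$, which we extend by $\dagger$ after killing. The edges of $\phi^N$ are distributed as those of the wired uniform spanning tree inside the box. Let $\lambda_v^N(x)$ be the time of the last visit of $W_v^N$ to $x$, or $-1$ if there is none.

By transience, for each $v$ the pair $(W_v^N,\lambda_v^N)$ converges in finite-dimensional distributions to a simple random walk together with its last-visit times. The countable collection of discrete variables $W_v^N(i)$, $\lambda_v^N(x)$, $\phi^N(x)$ is therefore tight. After passing to a subsequence and applying Skorokhod's representation theorem, each of these variables is almost surely constant for large $N$. Denote the limits by $W_v$, $\lambda_v$ and $\phi$. Then $W_v$ is a simple random walk with last-visit times $\lambda_v$, and the edges $\{x,\phi(x)\}$ form a uniform spanning forest.

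\paragraph{Nestedness.} Suppose that $W_v(i)=u$. For large $N$, we have $W_v^N(i+\cdot)=W_u^N(j_N+\cdot)$ for some $j_N\leq\lambda_u^N(u)=\lambda_u(u)$. Some value $j$ occurs infinitely often among the $j_N$, and then $W_v(i+\cdot)=W_u(j+\cdot)$.

\paragraph{Property (i).} The last-exit relation in the proof of Proposition \ref{prop:main}(iv) passes to the limit:
$$W_v\big(\lambda_v(x)+1\big)=\phi(x)\qquad\text{whenever $W_v$ visits $x$.}$$
The loop-erasure of $W_v$ is therefore the branch $v,\phi(v),\phi^2(v),\dots$

For $d\geq3$, simple random walk almost surely has infinitely many \emph{cut times}, that is, times $t$ such that no site visited up to time $t$ is visited after time $t$ \cite{james}. Let $x=W_v(i)$, and choose a cut time $t\geq i$ of $W_v$. Then $\lambda_v(x)\leq t$, and the times $\lambda_v$ strictly increase along the branch from $x$. If a site $z$ of this branch has $\lambda_v(z)<t$, then $\phi(z)$ is visited by time $t$, so $\lambda_v(\phi(z))\leq t$. The branch from $x$ must therefore reach $W_v(t)$. So does the branch from $v$, and $x$ lies in the tree of $v$.

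\paragraph{Property (ii).} Walks started in different trees are disjoint by (i). If $u$ and $v$ are in the same tree, their branches meet at some site $x$, because every site has exactly one outgoing arrow. Both $W_u$ and $W_v$ visit $x$. By nestedness, each continues from there as a time shift of $W_x$, so they eventually coincide up to a time shift.

\end{document}
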